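# Depth versus Width in Causal Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal autoregressive flow stacks affine layers that share one ordering of the variables. The stack is again an affine autoregressive transformation, which suggests that stacking merely widens its networks. We determine what stacking adds when these networks have one hidden layer of (leaky) ReLU units. First, we find the exact growth exponent of the number of linear pieces, for every causal graph and every depth: it is the value of a game in which tokens move along the graph and merge when they meet. With a fixed ordering of $d$ variables, the exponent stops growing after at most $d-1$ layers. Second, we show that these pieces cannot be approximated away, so each increase of the exponent separates depth from width in likelihood. Finally, we show that scale functions give depth a different use. For a bivariate additive noise model, $L$ affine layers of width $W$ reach Kullback–Leibler error $O(W^{-4L})$, and this order is sharp. If the true log-scale is non-linear, the error has exact order $(LW)^{-4}$.

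## 1 INTRODUCTION

Autoregressive normalizing flows (Papamakarios et al., 2017) generate each variable from its predecessors and an independent noise term. Khemakhem et al. (2021) observed that such a flow is a structural equation model (SEM), and used it for causal discovery and for interventional and counterfactual prediction. To preserve this interpretation, they require all layers to follow the same ordering.

This requirement makes the role of depth unclear. A stack of affine layers with a common ordering is a single affine layer, and a sufficiently wide layer can already approximate arbitrary continuous mechanisms on compact sets. Khemakhem et al. (2021, Appendix F.2) accordingly describe stacking as equivalent to widening the hidden layer. Yet they also report that stacking improves their results.

In this work, we ask what a stack with a fixed ordering can do that a wide layer of comparable size cannot. We identify two effects and determine the order of each exactly.

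The first effect is composition. A layer can write a feature of a cause into a mediator, where the next layer can read it. Each variable holds only one number at a time, so features compete for mediators. We show that a token game accounts exactly for this competition, and that its value is the growth exponent of the number of linear pieces. This is our main result. It covers arbitrary masks and also flows whose ordering changes, so it quantifies the cost of fixing the ordering.

The second effect is multiplication. The scale of one layer multiplies the shifts of the following layers. With two variables this creates no additional kinks, but each layer raises the approximation order of the causal function by two. The log-scale receives no such benefit.

## 2 PRELIMINARIES

### 2.1 Stacked Autoregressive Flows

Fix $0\le\kappa<1$ and let $\rho(u)=\max(u,\kappa u)$. A *conditioner of width $W$* is a function
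$$u\mapsto b+\sum_{r=1}^{W}a_r\,\rho(\langle\beta_r,u\rangle+b_r),$$
with unrestricted real parameters. Every continuous piecewise affine function of one variable with $k$ kinks is a conditioner of width $k+2$.

Let $G_1,\dots,G_L$ be directed acyclic graphs on $\{1,\dots,d\}$. A *flow of depth $L$ and width $W$* maps an observation $w^0=x$ to a latent vector $F(x)=w^L$ through
$$w^l_j=e^{-s^l_j}\,\big(w^{l-1}_j-t^l_j\big),\qquad l=1,\dots,L. \tag{1}$$
Here $s^l_j$ and $t^l_j$ are conditioners of width $W$, whose inputs are the values $w_i^{l-1}$ at the parents $i$ of $j$ in $G_l$. They are constant if $j$ has no parent. The flow is *additive* if all $s^l_j$ vanish, and *affine* in general.

The flow is *causal* if all $G_l$ equal one graph $G$. The architecture of Khemakhem et al. (2021) corresponds to the complete graph of an ordering. For other $G$, the stack defines an SEM on the transitive closure of $G$ (see Javaloy et al., 2023).

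We use a standard Gaussian base distribution, so the *law* of a flow is that of $F^{-1}(z)$ with $z\sim\mathcal N(0,I)$. Its deficit in expected log-likelihood on data from $P$ is the divergence $\mathrm{KL}(P\|Q)$, where $Q$ is this law.

### 2.2 Activation Patterns

The *activation pattern* of $x$ is the set of hidden units whose input is positive. For an additive flow, the points with a given pattern form a convex set on which $F$ is affine, as follows by induction on the layers.

For $A\subseteq\{1,\dots,d\}$, an *$A$-slice* is an affine subspace obtained by freezing the coordinates outside $A$. Taking all variables gives $\mathbb R^d$ itself.

## 3 DEPTH AND THE CAUSAL GRAPH

### 3.1 The Token Game

**Definition 1.** Place a token on each variable in $A$, and play $L$ rounds. In round $l$, all tokens act simultaneously: each stays where it is or moves along one edge of $G_l$. Tokens that end the round on the same variable merge into one. The *value* $\mu(A)$ is the largest possible total number of moves. For a causal flow on a given graph we write $\mu_L(A)$.

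The value can be computed in polynomial time by the linear program in Appendix A.

### 3.2 The Number of Linear Pieces

**Theorem 1 (Growth exponent).** *Fix $G_1,\dots,G_L$ and $A$, and let $\mu=\mu(A)$.*

1. *An additive flow with $N$ hidden units in total has at most $(N+1)^{\mu}$ activation patterns on every $A$-slice. An affine flow has at most $C(N+1)^\mu$, where $C$ depends only on $d$ and $L$.*
2. *Suppose $\mu\ge1$. There is $c>0$ such that, for all large $W$, some additive flow $F$ of width $W$ maps $[0,1]^d$ into $[0,2]^d$ and has the following property. Let $K$ be any nonempty intersection of an $A$-slice with $[0,1]^d$. If $H:K\to\mathbb R^d$ is affine on each cell of a partition of $K$ into at most $cW^\mu$ convex sets, then*
$$\int_K\|F-H\|^2\,dx_A\ge c .$$

*In particular, the maximal number of activation patterns on an $A$-slice is $\Theta(W^\mu)$, for both additive and affine flows.*

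The two parts are proved in Appendices A and B. The last statement follows by taking $H=F$.

### 3.3 Saturation under a Fixed Ordering

For a fixed graph $G$, let $h_i$ be the number of edges in a longest directed path starting at $i$.

**Proposition 1.** *For every $L$ and $A$,*
$$\mu_L(A)\le\sum_{i\in A}\min(L,h_i).$$
*Equality holds if $L\ge d-1$. If $G$ has a directed path through all variables, equality holds for every $L$.*

The proof is in Appendix C. Since the additive bound in Theorem 1 has no depth-dependent constant, an additive causal flow with $N$ hidden units has at most
$$(N+1)^{h_1+\dots+h_d}$$
linear pieces, *however many layers share those units*. This exponent is attained with $d-1$ layers.

### 3.4 Separation in Likelihood

A count of pieces alone need not say anything about likelihood, because pieces can be tiny or nearly identical. The second part of Theorem 1 removes this difficulty.

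**Corollary 1.** *Fix $G$, depths $L<L'$, and a set $A$ with $\mu_L(A)\ge1$. There is $c>0$ such that, for all large $W'$, some additive causal flow of depth $L'$ and width $W'$ has a law $P$ with the following property. The law $Q$ of every additive causal flow on $G$ of depth $L$ and width*
$$W\le c\,(W')^{\mu_{L'}(A)/\mu_L(A)}$$
*satisfies $\mathrm{KL}(P\|Q)\ge c$.*

The proof is also in Appendix C. The corollary decides when stacking additive layers is equivalent to widening. If $G$ has no directed path with two edges, every parent is a root and is only shifted by constants. A stack then equals one layer of width $LW$. If $G$ has such a path, starting at $i$, then $\mu_1(\{i\})=1$ and $\mu_2(\{i\})=2$. One layer then needs at least quadratically more width to imitate two.

## 4 DEPTH AND THE SCALE FUNCTIONS

We now take $G$ to be the single edge $1\to2$. Each $w_1^l$ is affine in $x_1$, so we may regard the conditioners $s^l,t^l$ of the second variable as functions of $x_1$. Inverting (1) gives
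$$x_2=e^{\bar s_L(x_1)}z_2+\bar t(x_1),\qquad \bar s_l=\sum_{m\le l}s^m,\qquad \bar t=\sum_{l=1}^{L}t^l e^{\bar s_{l-1}}. \tag{2}$$
The log-scale $\bar s_L$ is a conditioner of width $LW$. The shift $\bar t$, however, is piecewise an exponential polynomial.

Let the data follow
$$x_1=z_1,\qquad x_2=f(x_1)+e^{s(x_1)}z_2,$$
with independent standard Gaussian noise. Assume that $f$ is smooth, that $f$ and each of its derivatives grow at most exponentially, and that $s\in C^2$ has bounded first and second derivatives. Let $\Delta(L,W)$ be the infimum of $\mathrm{KL}(P\|Q)$, where $P$ is the data law and $Q$ ranges over affine causal flows of depth $L$ and width $W$.

**Theorem 2 (Approximation order).**

1. *If $s$ is affine, then $\Delta(L,W)=O(W^{-4L})$ for each $L$. If $f$ is also a polynomial of degree at most $2L-1$, then $\Delta(L,2)=0$.*
2. *This order is sharp at every depth. If $s$ is affine and $f(x)=\int e^{\xi x}\,d\nu(\xi)$ for a finite positive measure $\nu$ with compact, infinite support, then $\Delta(L,W)=\Theta(W^{-4L})$.*
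3. *If $s$ is not affine, then $\Delta(L,W)=\Theta((LW)^{-4})$, with constants independent of $L$ and $W$.*
4. *If $f$ is not affine, additive stacks and single affine layers with $N\ge1$ hidden units have divergence at least $cN^{-4}$, for some $c>0$.*

The proof is in Appendix D. An example for the second part is the increasing function $f(x)=(e^x-1)/x$.

Scale functions are therefore useful even when the true noise is additive. They cancel in $\bar s_L$ while raising the order of $\bar t$. This bears on the choice of causal direction by likelihood. If all models in the reverse direction have divergence at least $\gamma>0$, the population likelihood ratio is correct as soon as $\Delta(L,W)<\gamma$.

## 5 EXAMPLES

Table 1 gives the exponent on the whole space. The first row is Proposition 1. In the next two rows, a round allows at most one move from each non-sink, and moving tokens back and forth attains this bound.

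**Table 1:** Growth exponent of the number of linear pieces.

| Architecture | Exponent $\mu$ |
|---|---|
| Complete graph, fixed ordering | $\sum_{i=1}^{d-1}\min(L,i)$ |
| Complete graph, ordering reversed at each layer | $L(d-1)$ |
| Alternating couplings of equal halves (Dinh et al., 2014) | $Ld/2$ |
| $m$ causes, one mediator, one outcome | $m+\min(L,m+1)$ |

**A fixed ordering.** The exponent rises from $d-1$ for one layer to $d(d-1)/2$ for $d-1$ layers, and stays there. Reversing the ordering between layers removes this ceiling.

**A shared mediator.** In the last row, each cause points to the mediator and the outcome, and the mediator points to the outcome. At most $m$ moves leave the causes, and at most $\min(L,m+1)$ leave the mediator. Sending the causes through the mediator one at a time, and any remaining causes directly to the outcome, attains both bounds.

Here depth remains useful long after it exceeds the longest causal path, which has two edges. For $L\le m$, let $A$ consist of $L$ causes. Then $\mu_L(A)=2L-1$ and $\mu_{L+1}(A)=2L$. Corollary 1 thus separates every two consecutive depths up to $m+1$. Counting kinks along lines would show no gain after the second layer.

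**Bivariate benchmarks.** Consider two SEMs of Khemakhem et al. (2021), with Gaussian noise in place of their Laplace noise. For $f(x)=x+\alpha x^3$, $\alpha\neq0$, and additive noise, two layers of width two have infimal error zero, whereas one layer of any finite width has positive error. For noise modulated by a sigmoid, the log-scale is non-linear, and depth and width give the same rate.

## 6 DISCUSSION

Existing expressivity results for affine flows mostly obtain the benefit of depth from changes of ordering or partition (Wehenkel and Louppe, 2020; Teshima et al., 2020; Koehler et al., 2021; Draxler et al., 2024). Javaloy et al. (2023) study which flow designs respect a causal graph. Our results concern the efficiency of those designs at finite width.

For fully connected ReLU networks with fixed input dimension and depth, the maximal number of pieces is $\Theta(W^{dL})$ (Montúfar et al., 2014; Raghu et al., 2017). Serra et al. (2018) account for narrow layers, and Xie et al. (2020) give upper bounds with skip connections. We are not aware of earlier matching exponents for arbitrary masked residual layers.

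The usual count proceeds from the first layer to the last. It gives exponent $L(d-1)$ for both of the first two rows of Table 1. Our count visits the conditioners in an order supplied by linear programming duality, which can disagree with the order of computation. This use of dual variables is adapted from Jacobi's bound for differential systems, in the form developed by Pryce (2001).

The lower bound builds on the folding construction of Montúfar et al. (2014) and the oscillation argument of Telgarsky (2016). With one token it is essentially the latter argument. The additional step is to control the volume of the pieces when several folded features share variables.

Theorem 2 uses classical ideas from spline approximation (DeVore, 1998) and exponential sums, including Prony's annihilating operators (see Braess, 1986). Obtaining polynomials by letting exponents coalesce parallels Leshno et al. (1993). Deep ReLU networks achieve high approximation orders by creating many kinks (Yarotsky, 2017). An affine stack achieves order $2L$ with only $O(LW)$ of them.

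Our results concern representation. They do not address training or estimation error, and so do not by themselves explain a finite-sample experiment. We also do not claim that the width in Corollary 1 is sufficient, or that layers beyond saturation are useless by every measure.

## 7 CONCLUSION

Stacking layers with a fixed ordering is in general more efficient than widening one layer. Composition through mediators increases the number of linear pieces, with an exponent given exactly by a token game on the causal graph. Multiplication by scales increases the approximation order of a bivariate causal function by two per layer. The first gain saturates, while the second continues at every depth when the true log-scale is affine.

# Appendix

## A Upper bound on the number of patterns

Fix an $A$-slice. Let
$$V=\{(j,l):1\le j\le d,\ 1\le l\le L\},\qquad U=V\cup\{(j,0):j\in A\}.$$
The set $U$ indexes the values $w_j^l$ other than the frozen inputs, and $V$ indexes the equations (1). For $u\in U$ and $v=(j,l)\in V$, call $(u,v)$ a *link* in the following cases:

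- $u=(i,l-1)$ with $i$ a parent of $j$ in $G_l$. Its weight is $\sigma_{uv}=1$.
- $u=(j,l-1)$ or $u=v$. Its weight is $\sigma_{uv}=0$.

**Lemma 1.** *There are nonnegative integers $p_u$, $u\in U$, and $q_v$, $v\in V$, such that $p_u-q_v\ge\sigma_{uv}$ on every link and*
$$\sum_{u\in U}p_u-\sum_{v\in V}q_v=\mu(A).$$

*Proof.* Consider the linear program, with one variable per link,
$$\max\sum_{(u,v)}\sigma_{uv}y_{uv}\quad\text{subject to}\quad y\ge0,\quad \sum_v y_{uv}\le1\ \ (u\in U),\quad \sum_u y_{uv}\ge1\ \ (v\in V). \tag{3}$$
It is bounded, and it is feasible with $y_{vv}=1$ and all other entries zero. Its dual minimizes $\sum p_u-\sum q_v$ under the stated inequalities. Up to row signs, the constraint matrix is the incidence matrix of a bipartite graph. It is therefore totally unimodular, and both programs have integer optima of equal value (Schrijver, 1986, Chapter 19). It remains to show that this value is $\mu(A)$.

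Given a play, call $(j,l)$ occupied if a token is on $j$ after round $l$. Let every occupied $(j,l)$ with $l<L$ point to the next position of its token, and let every other element of $V$ point to itself. Set $y_{uv}=1$ when $u$ points to $v$. This is feasible, and its objective value is the number of moves.

Conversely, let $y$ be integer and feasible. Call $u$ active if $y_{uv}=1$ for some $v\ne u$. An active $u\in V$ has $y_{uu}=0$, so some active element of the preceding layer points to it. Let tokens at active positions follow their pointers, and let the others stay. By induction on $l$, every active position is occupied. The play thus makes $\sum\sigma_{uv}y_{uv}$ moves. ∎

*Proof of Theorem 1, part 1.* For $k\ge0$, put
$$U_k=\{u:p_u\ge k\},\qquad V_k=\{v:q_v\ge k\},\qquad m_k=|U_k|-|V_k|.$$
Lemma 1 has three consequences, in which frozen inputs count as constants:

- (a) $V_k\subseteq U_k$, and the equations in $V_k$ involve only values in $U_k$.
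- (b) For $k\ge1$, the hidden units of the equations in $V_{k-1}$ read only values in $U_k$.
- (c) $\sum_{k\ge1}m_k=\mu$.

Consider an additive flow and $k\ge1$. Restrict attention to inputs for which the units of $V_k$ have a given pattern. The equations in $V_k$ are then fixed affine equations. By (a), substituting them in increasing order of $l$ expresses all values in $U_k$ as affine functions of the $m_k$ values in $U_k\setminus V_k$.

By (b), the inputs of the units of $V_{k-1}$ are affine functions of these same $m_k$ values. Allowing these values to range freely over $\mathbb R^{m_k}$ can only increase the number of patterns. By the standard bound for hyperplane arrangements, $N$ affine functions on $\mathbb R^m$ have at most $\sum_{i\le m}\binom Ni\le(N+1)^m$ positivity patterns. Each pattern on $V_k$ therefore has at most $(N+1)^{m_k}$ extensions to $V_{k-1}$.

The set $V_k$ is empty for large $k$, and $V_0=V$. Multiplying the bounds and using (c) gives $(N+1)^\mu$.

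For affine flows we use the following result. Let $\varphi(u;\pi)$, with $u\in\mathbb R^m$, be a fixed formula of the real exponential field, which is o-minimal (Wilkie, 1996). Then any $N$ instances $\varphi(\cdot;\pi_1),\dots,\varphi(\cdot;\pi_N)$ take at most $C_\varphi(N+1)^m$ joint truth values (Johnson and Laskowski, 2010; Aschenbrenner et al., 2016).

Once the pattern on $V_k$ is fixed, each of its conditioners is a single affine function. The values in $U_k$ thus have the form $\Psi(u;\zeta)$, where $u\in\mathbb R^{m_k}$, the vector $\zeta$ collects the affine coefficients and frozen inputs, and $\Psi$ is a fixed expression in sums, products and exponentials. The activity of each unit of $V_{k-1}$ is an instance of $\langle\beta,\Psi(u;\zeta)\rangle+b>0$. These formulas and the sets $U_k,V_k$ depend only on the graphs and on $A$, for which there are finitely many choices given $d$ and $L$. The same multiplication gives $C(N+1)^\mu$. ∎

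## B Flows that attain the bound

Let $\Lambda$ be the $2$-periodic function equal to $|u|$ on $[-1,1]$. Volumes, written $|K|$, are taken within a slice. Put $c_0=(96\cdot2^d)^{-1/2}$.

**Lemma 2.** *Let $K$ be a compact convex subset of a slice, and let $\theta$ be an affine function whose range on $K$ has length at least $4$. Then every affine $g$ satisfies*
$$\|\Lambda(\theta)-g\|_{L^2(K)}\ge c_0|K|^{1/2}.$$

*Proof.* Choose $a,b\in K$ with $\theta(b)-\theta(a)\ge4$. Put $v=(b-a)/(\theta(b)-\theta(a))$ and $K'=(K+a)/2$. For $x\in K'$ and $0\le\tau\le2$, convexity gives $x+\tau v\in K$, and $\theta(x+\tau v)=\theta(x)+\tau$.

Every interval of length $2$ contains a unit interval centred at an integer. On that interval, the squared $L^2$ distance from $\Lambda$ to the affine functions is $1/48$. Hence
$$2\int_K(\Lambda(\theta)-g)^2\ge\int_{K'}\int_0^2(\Lambda(\theta)-g)^2(x+\tau v)\,d\tau\,dx\ge\frac{2^{-d}|K|}{48}.\qquad∎$$

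**The construction.** Fix an optimal play and number its moves $e=1,\dots,\mu$ in nondecreasing order of their rounds. Move $e$ goes from $i_e$ to $j_e$ in round $l_e$. Choose positive numbers $\alpha_e$, algebraically independent over $\mathbb Q$, with
$$\alpha_1\le\tfrac12,\qquad \alpha_{e+1}\le\tfrac{c_0}{4}\alpha_e.$$
In particular, $\sum_e\alpha_e\le1$ and $\sum_{e'>e}\alpha_{e'}\le c_0\alpha_e/2$. For $n=\lfloor W/(3d)\rfloor$ and $x\in[0,1]^d$, define
$$\theta_e=n\,w_{i_e}^{l_e-1},\qquad w_j^l=w_j^{l-1}+\sum_{e:\,(j_e,l_e)=(j,l)}\alpha_e\Lambda(\theta_e).$$

All values stay in $[0,2]$, so $\Lambda$ is needed only on $[0,2n]$, where $3n$ units represent it. Fewer than $d$ moves enter a variable in one round. These equations are therefore the restriction to the cube of an additive flow $F$ of width $W$. On the cube,
$$\Phi(x):=\sum_j\big(F_j(x)-x_j\big)=\sum_{e=1}^{\mu}\alpha_e\Lambda(\theta_e(x)). \tag{4}$$

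**Lemma 3.** *There is $C$ such that the following holds for all large $n$. If $K$ is a convex subset of an $A$-slice of the cube, and each $\theta_e$ stays between two consecutive integers on $K$, then $|K|\le Cn^{-\mu}$.*

*Proof.* We may assume $|K|>0$. All $w_j^l$ are affine on $K$. Form a directed graph on the pairs $(j,l)$, with edges $(j,l-1)\to(j,l)$ of weight $1$. For each move $e$, add the edge $(i_e,l_e-1)\to(j_e,l_e)$ of weight $\pm n\alpha_e$, where the sign is the slope of $\Lambda$ on $\theta_e(K)$. By the chain rule, $\partial w_j^l/\partial x_i$ is the sum of the weights of the paths from $(i,0)$ to $(j,l)$.

Label the tokens by their starting variables. At each merger, keep one label and discard the others. For $i\in A$, define a vertex $u_i$ and a function $\phi_i$ as follows:

- If token $i$ moves, and its last move is $e$, put $u_i=(i_e,l_e-1)$ and $\phi_i=\theta_e$.
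- Otherwise, put $u_i=(i,0)$ and $\phi_i=x_i$.

Each $\phi_i$ stays in a unit interval on $K$. Thus $|K|\,|\det J|\le1$, where $J=(\partial\phi_i/\partial x_{i'})_{i,i'\in A}$.

Let $r$ be the number of tokens that move. By the lemma of Lindström (1973) and Gessel and Viennot (1985), $n^{-r}\det J$ is a signed sum of the weights of the systems of vertex-disjoint paths from $\{(i,0):i\in A\}$ to $\{u_i:i\in A\}$.

Such a system is determined by the moves it uses. Indeed, a path must stop when it reaches some $u_i$. At any other vertex it takes the used move leaving that vertex, if there is one, and otherwise the edge of weight $1$. Distinct systems therefore contribute distinct monomials in the $\alpha_e$.

The token trajectories, stopped at the $u_i$, form one such system, with $\mu-r$ moves. By algebraic independence, the polynomial $n\mapsto\det J$ has a nonzero coefficient at $n^\mu$, so its degree is at least $\mu$. There are only $2^\mu$ choices of signs. Consequently $|\det J|\ge n^\mu/C$ for all large $n$, uniformly in $K$. ∎

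*Proof of Theorem 1, part 2.* Suppose $H$ has $R$ convex cells in a slice of the cube. We ignore their boundaries, which have volume zero. The function $\Phi_H=\sum_j(H_j-x_j)$ is affine on each cell.

We subdivide each cell by processing $e=1,\dots,\mu$ in turn. When $e$ is processed, every earlier $\theta_{e'}$ stays between consecutive integers on each remaining piece $K$. Hence the earlier terms of (4), and $\theta_e$ itself, are affine on $K$.

If the range of $\theta_e$ on $K$ has length less than $4$, cut $K$ along the hyperplanes $\theta_e\in\mathbb Z$. This gives at most five convex pieces.

Otherwise, set $K$ aside. Apply Lemma 2 to the $e$-th term of (4), absorbing the earlier terms and $\Phi_H$ into $g$. The later terms are bounded by $c_0\alpha_e/2$, so
$$\|\Phi-\Phi_H\|_{L^2(K)}\ge\tfrac12c_0\alpha_e|K|^{1/2}\ge\tfrac12c_0\alpha_\mu|K|^{1/2}.$$

At the end, at most $5^\mu R$ pieces remain. By Lemma 3, their total volume is at most $5^\mu RCn^{-\mu}$. This is at most $1/2$ if $R\le cW^\mu$ with $c$ small. The pieces set aside then have total volume at least $1/2$, and
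$$d\int\|F-H\|^2\ge\int(\Phi-\Phi_H)^2\ge\tfrac18c_0^2\alpha_\mu^2.$$
Decreasing $c$ if necessary completes the proof. ∎

## C Consequences for a fixed graph

*Proof of Proposition 1.* Label the tokens as in Lemma 3. Token $i$ follows a directed path and moves at most once per round, which gives the inequality. If $G$ has a path through all variables, advance every token along it in every round. Mergers occur only at its last variable, so equality holds.

Now let $L\ge d-1$. Rank the non-sinks by nondecreasing $h_i$, and let $r_i\le d-1$ be the rank of $i$. A longest path from $i$ visits variables of heights $h_i,h_i-1,\dots,0$, so $r_i\ge h_i$. Let token $i$ follow such a path during rounds $r_i-h_i+1,\dots,r_i$.

After a round $l$ with $r_i-h_i\le l\le r_i$, token $i$ is at height $r_i-l$. Two tokens within these time windows therefore cannot meet. If token $i$ reaches another non-sink $j$, then $h_i>h_j$ and so $r_i>r_j$. It arrives in round $r_i-h_j\ge r_j-h_j+1$, by the end of which any token that started on $j$ has left. Mergers thus occur only at sinks, and token $i$ makes $h_i$ moves. ∎

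*Proof of Corollary 1.* Take $F$ from Theorem 1 at depth $L'$ and width $W'$, and let $H$ be the flow defining $Q$. Number the variables in an ordering of $G$. Both maps have Jacobian determinant one, and $H_j-F_j$ depends only on $x_{<j}$. Under $P$, the variable $F_j(x)$ is standard Gaussian and independent of $x_{<j}$. Both maps are bi-Lipschitz, so all second moments are finite, and
$$\mathrm{KL}(P\|Q)=\tfrac12\mathbb E_P\big[\|H\|^2-\|F\|^2\big]=\tfrac12\mathbb E_P\|H-F\|^2.$$

On the cube, the density of $P$ is at least $(2\pi)^{-d/2}e^{-2d}$, because $F$ takes values in $[0,2]^d$. On every $A$-slice, $H$ has at most $(dLW+1)^{\mu_L(A)}$ convex pieces. Under the assumed bound on $W$, with $c$ small and $W'$ large, this is below the threshold in part 2 of Theorem 1. Integrating that estimate over the frozen coordinates gives the result. ∎

## D Approximation order of affine stacks

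Write $x=x_1$, $r=\bar s_L-s$ and $\varepsilon=e^{-s}(f-\bar t)$. The marginal of $x_1$ can be matched exactly without restricting (2). By the chain rule for KL, $\Delta(L,W)$ is thus the infimum of $\mathbb E\,\psi(x)$, where $x\sim\mathcal N(0,1)$ and
$$\psi=r+\tfrac12e^{-2r}(1+\varepsilon^2)-\tfrac12.$$
Minimizing over $r$, or dropping $\varepsilon^2$, gives respectively
$$\psi\ge\tfrac12\log(1+\varepsilon^2),\qquad \psi\ge c\min(r^2,1). \tag{5}$$

*Proof of Theorem 2, part 1.* Choose $s^l(x)=x$ for $l<L$, and $s^L(x)=s(x)-(L-1)x$. Then $\bar s_L=s$ and
$$\bar t(x)=\sum_{l=1}^Lt^l(x)e^{(l-1)x}.$$
The functions of this form with affine $t^l$ are exactly the kernel of
$$\mathcal D=\prod_{l=0}^{L-1}\Big(\frac{d}{dx}-l\Big)^2.$$

For integers $-n\le m<n$, cut $[m,m+1]$ into $\lceil n/(1+m^2)\rceil$ equal intervals. There are $O(n)$ intervals in total. On one with left endpoint $a$, let $g\in\ker\mathcal D$ have the same derivatives as $f$ at $a$, of orders $0,\dots,2L-1$. Variation of constants gives
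$$f(x)-g(x)=\int_a^xk(x-y)\,\mathcal Df(y)\,dy,$$
where the fundamental solution satisfies $|k(u)|\le Cu^{2L-1}$ on $[0,1]$. On $[m,m+1]$ we therefore have
$$|f-g|\le Cn^{-2L}(1+m^2)^{2L}e^{C|m|}.$$
Set $g=0$ outside $[-n,n]$. The Gaussian weight dominates every exponential, so
$$\mathbb E\big[e^{-2s}(f-g)^2\big]=O(n^{-4L}).$$

The function $g$ corresponds to bounded, compactly supported, piecewise affine $t^l$ with $O(n)$ breakpoints. Replace each jump by a steep linear ramp. This gives conditioners of width $O(n)$, and changes $\mathbb E\psi$ arbitrarily little by dominated convergence. Hence $\Delta(L,W)=O(W^{-4L})$.

If $f$ is a polynomial of degree at most $2L-1$, choose instead $\bar s_l(x)=\eta lx$ for $l<L$, and $\bar s_L=s$. Let $g_\eta$ solve $\prod_{l=0}^{L-1}(d/dx-\eta l)^2g_\eta=0$, with the initial conditions of $f$ at zero. For $\eta>0$ it is realized by affine conditioners, which have width two. As $\eta\to0$, it converges pointwise to $f$, with a uniform bound $Ce^{C|x|}$ by Grönwall's inequality. Dominated convergence gives $\Delta(L,2)=0$. ∎

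*Proof of part 2.* The conditioners have at most $2LW$ kinks. Cut $[0,1]$ into $4LW$ equal intervals, and write their length as $(2L+1)\delta$. At least half have no kink in their interior. On such an interval $I$,
$$\bar t(x)=\sum_{l=1}^L(a_lx+b_l)e^{\lambda_lx}$$
for some real coefficients, on which we assume no bound.

Let $E$ be the shift $Eg(x)=g(x+\delta)$, and put
$$\mathcal B=\prod_{l=1}^L\left(\frac{E-e^{\lambda_l\delta}}{1+e^{\lambda_l\delta}}\right)^2.$$
This operator annihilates the displayed exponential polynomial. The absolute values of its coefficients sum to at most one. Moreover,
$$\mathcal Bf(x)=\int e^{\xi x}\prod_{l=1}^L\left(\frac{e^{\xi\delta}-e^{\lambda_l\delta}}{1+e^{\lambda_l\delta}}\right)^2d\nu(\xi), \tag{6}$$
and the integrand is nonnegative.

Let $\operatorname{supp}\nu\subseteq[-M,M]$. Fix $L+1$ points of the support, and $\omega>0$ such that their mutual distances are at least $4\omega$. Whatever the $\lambda_l$ are, one of these points is at distance at least $2\omega$ from all of them. Its $\omega$-neighbourhood has $\nu$-mass bounded below by a positive constant. For $\xi\in\operatorname{supp}\nu$ in that neighbourhood,
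$$\frac{|e^{\xi\delta}-e^{\lambda_l\delta}|}{1+e^{\lambda_l\delta}}\ge e^{-M}\tanh\frac{|\xi-\lambda_l|\delta}{2}\ge c\delta.$$
Thus (6) is at least $c\delta^{2L}$ on $[0,1]$, uniformly in the $\lambda_l$.

For every $x$ in the first subinterval of $I$ of length $\delta$, it follows that
$$\max_{0\le k\le2L}|f-\bar t|(x+k\delta)\ge c\delta^{2L}.$$
The error is therefore at least $c\delta^{2L}$ on a subset of $I$ of length at least $\delta$. Over all kink-free intervals, these subsets have total length at least $1/(4L+2)$. The first inequality in (5) gives $\mathbb E\psi\ge cW^{-4L}$. ∎

*Proof of parts 3 and 4.* Let $g\in C^2$ be non-affine, and fix a compact interval on which $|g''|$ is bounded below. Let $\hat g$ be piecewise affine with at most $N$ kinks. Cut the interval into $2N$ equal parts of length $3\delta$. On each part without a kink, $(E-1)^2$ annihilates $\hat g$, while $|(E-1)^2g|\ge c\delta^2$. As in part 2, we obtain $|g-\hat g|\ge cN^{-2}$ on at least one sixth of the interval.

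Taking $g=s$ and $\hat g=\bar s_L$, and using (5), gives the lower bound in part 3. For an additive stack or a single affine layer, $\bar t$ is piecewise affine. Taking $g=f$ and $\hat g=\bar t$ gives part 4.

For the upper bound in part 3, first consider one layer. Approximate both $f$ and $s$ by their first-order Taylor polynomials on the mesh of part 1, and by zero outside $[-n,n]$. On $[m,m+1]$, the function $r$ is uniformly bounded because $s''$ is bounded. Hence
$$\psi\le C(r^2+\varepsilon^2)\le Cn^{-4}(1+m^2)^4e^{C|m|}.$$
Outside $[-n,n]$ we have $\psi\le Ce^{C|x|}$. Integrating and replacing jumps by ramps gives $\Delta(1,W)\le CW^{-4}$.

Finally, let $k=\lceil L/2\rceil$. Set $s^l=0$ for $l<k$, and $t^l=0$ for $l>k$. Then (2) becomes $\bar t=\sum_{l\le k}t^l$ and $\bar s_L=\sum_{l\ge k}s^l$. The stack can thus reproduce any single layer of width $kW$, and
$$\Delta(L,W)\le\Delta(1,kW)\le16\,C\,(LW)^{-4}.\qquad∎$$
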